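# The modeling paradigms between linear and mixed-integer bilevel programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify modeling paradigms inside mixed-integer bilevel linear programming with rational data. A paradigm is a family of sets that contains the polyhedra and is preserved by products, intersections and linear images. We show that exactly eight paradigms consist of closed sets and exactly six admit unbounded integer variables, which makes eleven in all. Each has explicit generators and a geometric characterization. Exactly one lies strictly between mixed-integer linear programming and bilevel programming with upper-level integer variables, and it is the largest in which all convex hulls are polyhedra. It follows that mixed-integer linear representability of a bilevel set is decidable and is determined by planar sections. We also find, up to a constant factor, the size of the smallest mixed-integer linear formulation when one exists.

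## 1 Introduction

We consider sets described by *mixed-integer bilevel linear* (MIBL) constraints

$$
\begin{aligned}
&A_1x+A_2y\le b,\qquad x_i\in\mathbb Z\ \ (i\in\mathcal I_L),\\
&y\in\arg\max_{y'}\{f^\top y' : A_3x+A_4y'\le g,\ y'_i\in\mathbb Z\ \ (i\in\mathcal I_F)\},
\end{aligned}\tag{1}
$$

with rational data. Rational linear images of such sets are called *MIBL-representable*.

A representability theorem starts from a class of formulations and identifies the sets it describes. Jeroslow and Lowe [11] did this for mixed-integer linear programs (MILPs); see Jeroslow [10] for bounded integer variables and Basu, Martin, Ryan and Wang [1] for an algebraic description. Convex constraints are treated in [13, 18].

For (1), the theorem is due to Basu, Ryan and Sankaranarayanan [2]. Continuous bilevel programs represent the finite unions of polyhedra, and so do complementarity constraints and polyhedral reverse convex constraints. This family is incomparable with the MILP-representable sets. Upper-level integer variables give the finite unions of MILP-representable sets, and lower-level integer variables add no further closed sets.

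In [2], formulations that look quite different keep producing the same few families. This suggests reversing the usual question: *which families can occur at all?* Suppose we add to linear programming an arbitrary collection of MIBL-representable constraints, each usable as often as we like. How many different modeling powers can result?

If the added constraints define closed sets, the answer is eight (Theorem 8). Five are known: linear, mixed-binary and mixed-integer linear programming, and bilevel programming with a continuous follower, with or without integer variables for the leader. The other three come from semicontinuous variables and from the non-overlap constraint of scheduling, the latter with or without integer variables. Non-closed constraints contribute three more paradigms when integer variables are present, and infinitely many otherwise.

The paradigms are separated by their behavior at infinity. If a MILP-representable set is unbounded in a rational direction, then one step length works for moving all of its points indefinitely in that direction. Letting the step length depend on the point gives a weaker condition. Our main technical result is that non-overlap constraints account for the whole difference between the two conditions. Once the weaker condition fails for a single closed set, that set already generates all of continuous bilevel programming.

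In constraint satisfaction, paradigms are known as families closed under primitive positive definitions, and the model for classifying them is Post's lattice [16]. The closest earlier work we know is of two kinds.

- Bodirsky, Jonsson and von Oertzen [4] determine which piecewise linear constraints keep linear programming tractable; see also [5, 12]. Among closed sets, their dichotomy separates the smallest of our paradigms from those above it. It does not distinguish among the NP-hard ones.
- Bès and Choffrut [3] allow complements as well. They prove that no structure then lies strictly between $(\mathbb R,+,<,1)$ and $(\mathbb R,+,<,\mathbb Z)$. We use one of their results. Complements, however, erase the distinctions at issue here: they turn MILP into the whole of (1).

Our contributions are the complete list and the characterizations of its new members. From these we derive a test for MILP-representability and the exact range of validity of two basic theorems of integer programming. We also determine the cost in size of rewriting a bilevel formulation as a MILP.

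Section 2 gives definitions and Section 3 states the results. Section 4 constructs formulations, and Section 5 shows that the list is complete. Section 6 treats convex hulls, proximity and size. Section 7 closes with open questions.

### Some notation

All polyhedra, linear and affine maps, and monoids are rational, and all monoids are finitely generated. A *generalized polyhedron* is the solution set of finitely many weak or strict linear inequalities, and a *generalized polytope* is a bounded one. We write $\|\cdot\|$ for the maximum norm, $\operatorname{cl}$ for closure, and $\mathbb Z_+,\mathbb R_+$ for the nonnegative integers and reals. A *line section* or *planar section* of $S\subseteq\mathbb R^n$ is its preimage under an affine map from $\mathbb R$ or $\mathbb R^2$, respectively.

## 2 Key definitions

**Definition 1 (Paradigm).** A *paradigm* is a family of subsets of the spaces $\mathbb R^n$ that contains all polyhedra and is closed under Cartesian products, finite intersections and linear images. The smallest paradigm containing the sets $X_1,X_2,\dots$ is denoted $\langle X_1,X_2,\dots\rangle$.

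Thus $\langle\,\rangle$ is the family of polyhedra. Every paradigm is also closed under affine images, affine preimages and Minkowski sums.

**Definition 2 (Formulation).** A *formulation* of $S$ over $X_1,X_2,\dots$ is a finite system of constraints together with a linear map taking its solution set onto $S$. Each constraint is a linear equation, a weak linear inequality, or a requirement that some tuple of variables lie in some $X_i$. The *size* is the number of variables plus the number of constraints.

The sets with such a formulation form a paradigm, so they are exactly the members of $\langle X_1,X_2,\dots\rangle$. For example, $\langle\mathbb Z\rangle$ is the family of MILP-representable sets.

**Definition 3 (The families $\mathscr A$ and $\mathscr P$).** The family $\mathscr A$ consists of all finite unions

$$
S=\bigcup_i\,(P_i+M_i),\qquad M_i=\sum_j\mathbb Z_+r_{ij},\tag{2}
$$

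where the $P_i$ are nonempty generalized polytopes and the $r_{ij}$ are rational vectors. The subfamily $\mathscr P$ consists of the finite unions of polyhedra.

**Theorem 4 (Basu, Ryan and Sankaranarayanan [2]).** *The family $\mathscr A$ is closed under finite unions, finite intersections and complements, and it contains every MIBL-representable set. Programs (1) with $\mathcal I_F=\emptyset$ represent exactly the closed members of $\mathscr A$. Those with $\mathcal I_F=\mathcal I_L=\emptyset$ represent exactly the members of $\mathscr P$.*

The form (2) is preserved by products and linear images. Hence any set defined from members of $\mathscr A$ by Boolean operations and quantifiers is again in $\mathscr A$. We use this freely.

**Definition 5 (Generators).** Besides $\mathbb Z$, we use the following sets.

| Set | Modeling device |
|---|---|
| $B=\{0,1\}$ | binary variable |
| $H=\{0\}\cup[1,\infty)$ | semicontinuous variable |
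| $G=(-\infty,0]\cup[1,\infty)$ | non-overlap constraint |
| $K=\{(s,s')\in\mathbb R_+^2:ss'=0\}$ | complementarity constraint |
| $O=(0,\infty)$ | strict inequality |

The name for $G$ comes from scheduling. Two jobs of fixed lengths do not overlap exactly when the difference of their start times avoids an open interval.

**Definition 6 (Recession conditions).** The *asymptotic cone* $C(S)$ is the set of limits of sequences $x_k/t_k$ with $x_k\in S$ and $t_k\to\infty$. Let $D(S)$ be its set of rational points. With $N$ ranging over the positive integers, we consider three successively weaker conditions.

- **(R1)** For all $r\in D(S)$ and $x\in S$, we have $x+\mathbb R_+r\subseteq S$.
- **(R2)** For each $r\in D(S)$ there is an $N$ such that $x+N\mathbb Z_+r\subseteq S$ for all $x\in S$.
- **(R3)** For each $r\in D(S)$ and each $x\in S$ there is an $N$ such that $x+N\mathbb Z_+r\subseteq S$.

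## 3 Main results

The eleven paradigms are shown in Table 1.

| | convex | (R1) | (R2) | (R3) | no condition |
|---|---|---|---|---|---|
| **no condition** | | | $\langle\mathbb Z,O\rangle$ | $\langle\mathbb Z,G,O\rangle$ | $\langle\mathbb Z,K,O\rangle$ |
| **closed** | | | $\langle\mathbb Z\rangle$ | $\langle\mathbb Z,G\rangle$ | $\langle\mathbb Z,K\rangle$ |
| **in $\mathscr P$** | $\langle\,\rangle$ | $\langle B\rangle$ | $\langle H\rangle$ | $\langle G\rangle$ | $\langle K\rangle$ |

*Table 1. The paradigms increase to the right and upward.*

**Theorem 7.** *Each entry of Table 1 consists exactly of the sets in $\mathscr A$ that satisfy its row condition and its column condition. The eleven entries are distinct.*

The descriptions of $\langle B\rangle$ and $\langle\mathbb Z\rangle$ restate results of [10, 11]. Those of $\langle\mathbb Z,O\rangle$ and the last column are essentially in [2]. To our knowledge, the descriptions of $\langle H\rangle$ and the (R3) column are new.

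The top right entry is all of $\mathscr A$, and it is exactly the family of MIBL-representable sets. Indeed, that family is a paradigm, since independent followers can be merged by adding their objectives. It contains $\mathbb Z$. It contains $K$: let the follower maximize $y\le s,s'$ and require $y=0$. It contains $O$: let the follower minimize an integer $y\ge x$ and require $y\ge1$.

Our central result is that the table is complete.

**Theorem 8.** *Let $\mathscr F\subseteq\mathscr A$ be a paradigm. If all members of $\mathscr F$ are closed, or if $\mathbb Z\in\mathscr F$, then $\mathscr F$ is an entry of Table 1. There are infinitely many paradigms in $\mathscr A$ that satisfy neither hypothesis.*

We do not assume that $\mathscr F$ is finitely generated. The theorem yields single obstructions to representability, and its proof yields a local test.

**Corollary 9.** *Let $S\in\mathscr A$.*

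1. *If $S$ is closed, then it is MILP-representable if and only if $G\notin\langle S\rangle$. It is representable by a continuous bilevel program if and only if $\mathbb Z\notin\langle S\rangle$.*
2. *The set $S$ belongs to a given entry of Table 1 if and only if all of its planar sections do.*
3. *The smallest entry containing $S$ can be computed from an MIBL representation of $S$.*

Line sections do not suffice in part 2, since every line section of $K$ is MILP-representable. In the pure integer setting only three families remain.

**Corollary 10.** *Exactly three families of Presburger-definable sets contain the integer point sets of all polyhedra and are closed under products, intersections and coordinate projections. They are the projections of integer linear systems, the projections of such systems with additional constraints $a^\top x\ne\beta$, and all Presburger-definable sets.*

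Two basic facts about MILPs are Meyer's theorem that their convex hulls are polyhedra [14] and the proximity of solutions under changes of the right-hand side; see Cook, Gerards, Schrijver and Tardos [8]. Both extend to $\langle\mathbb Z,G\rangle$ and to no larger paradigm of closed sets in $\mathscr A$.

**Theorem 11.** *For a paradigm $\mathscr F\subseteq\mathscr A$, the following are equivalent.*

1. *$\mathscr F\subseteq\langle\mathbb Z,G\rangle$.*
2. *The convex hull of every member of $\mathscr F$ is a polyhedron.*
3. *Every member $S\subseteq\mathbb R^n\times\mathbb R^p$ of $\mathscr F$ is closed and admits a constant $c$ with the following property. If $(x,y)\in S$ and the fiber $S_{x'}=\{y':(x',y')\in S\}$ is nonempty, then some $y'\in S_{x'}$ satisfies $\|y-y'\|\le c(1+\|x-x'\|)$.*

Our last result concerns size. Let $\sigma$, $\sigma_{\mathbb Z}$ and $\sigma_{\mathbb Z,K}$ denote the least size of a formulation over no generators, over $\mathbb Z$, and over $\mathbb Z,K$. By the KKT conditions and the follower for $K$ given above, $\sigma_{\mathbb Z,K}$ is within a constant factor of the least size of a representation (1) with $\mathcal I_F=\emptyset$.

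**Theorem 12.** *For every nonempty MILP-representable set $S$,*

$$
\sigma_{\mathbb Z}(S)=\Theta\big(\sigma_{\mathbb Z,K}(S)+\sigma(C(S))\big),
$$

*with absolute implied constants. Moreover, there are polyhedral cones with continuous bilevel representations of size $O(n^4)$ all of whose MILP formulations have size $2^{\Omega(n)}$.*

So the extension complexity of the asymptotic cone is the only obstacle to a small MILP reformulation. The theorem concerns the entire set. Preserving an optimal solution is a weaker requirement, for which small big-$M$ reformulations are known [6]. The mixed-integer lower bounds of [7] concern convex hulls and restrict the number of integer variables.

## 4 Representability under recession conditions

This section proves Theorem 7. Section 4.1 shows that the conditions in Table 1 are preserved by formulations. Section 4.2 builds formulations for every column but (R3), which is treated in Section 4.3.

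### 4.1 Invariants

**Lemma 13.** *Let $S$ be nonempty and of the form (2), and let $L$ be a linear map.*

1. *$S$ contains a rational point, and $\operatorname{cl}S=\bigcup_i(\operatorname{cl}P_i+M_i)$.*
2. *$C(S)=\bigcup_i\operatorname{cone}(M_i)$. For each $r\in D(S)$ there are a rational $y$ and a positive integer $N$ with $y+N\mathbb Z_+r\subseteq S$.*
3. *$C(L(S))=L(C(S))$ and $D(L(S))=L(D(S))$.*

*Proof.* Each $P_i$ contains a rational point. Each $M_i$ lies in a lattice and is therefore closed, so $\operatorname{cl}P_i+M_i$ is closed. This gives part 1.

The formula for $C(S)$ holds because the $P_i$ are bounded. Every rational point of $\operatorname{cone}(M_i)$ has a positive integer multiple in $M_i$, which completes part 2. Part 3 follows by applying these two facts to $L(S)=\bigcup_i(L(P_i)+L(M_i))$. ∎

Whenever $S$ is closed, we take the $P_i$ in (2) to be closed.

**Lemma 14.** *For each row or column condition of Table 1, the sets in $\mathscr A$ satisfying it form a paradigm.*

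*Proof.* This is standard for convexity and for $\mathscr P$. Linear images of closed members of $\mathscr A$ are closed by Lemma 13(1), and products and intersections preserve closedness.

Polyhedra satisfy (R1), and hence (R2) and (R3). For intersections and products, use

$$D(S\cap S')\subseteq D(S)\cap D(S'),\qquad D(S\times S')\subseteq D(S)\times D(S'),$$

and multiply the two step lengths. For a linear image, lift the direction by Lemma 13(3), lift the point, and apply the condition there. The lift of the direction does not depend on the point, as (R2) requires. ∎

### 4.2 Uniform recession and unrestricted unions

Note that

$$B=H\cap[0,1]=\{z:(z,1-z)\in K\},\qquad H=G\cap\mathbb R_+=\{x:\exists z\in\mathbb Z_+,\ z\le x\le2z\}.$$

Thus binary variables are available in every entry except $\langle\,\rangle$.

**Lemma 15.** *Every bounded member of $\mathscr A$ is in $\langle B,O\rangle$, and every compact member is in $\langle B\rangle$.*

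*Proof.* The set is a finite union of generalized polytopes $P_i$, which are closed in the compact case. Confine $x$ to a box containing them, and take binary variables $z_i$ with sum $1$. Add $\mu(1-z_i)$ to the right-hand side of each inequality of $P_i$, for a sufficiently large $\mu$. Strict inequalities are expressed with $O$. ∎

**Lemma 16.** *Let $S\in\mathscr A$.*

1. *If $S$ is closed and convex, it is a polyhedron. If it is closed and satisfies (R1), then $S\in\langle B\rangle$.*
2. *We have $S\in\langle\mathbb Z,K,O\rangle$. If $S$ is closed then $S\in\langle\mathbb Z,K\rangle$, and if $S\in\mathscr P$ then $S\in\langle K\rangle$.*

*Proof.* Under (R1) we have $S=(\bigcup_iP_i)+\operatorname{cone}\{r_{ij}\}_{i,j}$, and Lemma 15 applies. A closed convex set satisfies (R1), and for it we may replace $\bigcup_iP_i$ by its convex hull.

For part 2, let $W=\bigcup_i\{e_i\}\times P_i$, where the $e_i$ are unit vectors. This set is covered by Lemma 15, and $S$ is described by

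$$
x=p+\sum_{i,j}\lambda_{ij}r_{ij},\qquad (z,p)\in W,\qquad(\lambda_{ij},1-z_i)\in K,\qquad\lambda_{ij}\in\mathbb Z.
$$

If $S\in\mathscr P$, write each of its polyhedra as a polytope plus a cone and omit the integrality constraints. ∎

**Lemma 17.** *If $S\in\mathscr A$ satisfies (R2), then $S\in\langle\mathbb Z,O\rangle$. If in addition $S$ is closed then $S\in\langle\mathbb Z\rangle$, and if $S\in\mathscr P$ then $S\in\langle H\rangle$.*

*Proof.* For a positive integer $N$, let $S_N\subseteq S$ be obtained by restricting the coefficients of the $r_{ij}$ in (2) to $\{0,\dots,N-1\}$. It is a bounded member of $\mathscr A$, and it is compact if $S$ is closed. Division with remainder gives

$$
S\subseteq S_N+\sum_{i,j}N\mathbb Z_+r_{ij}.\tag{3}
$$

By (R2), choose $N$ with $S+Nr_{ij}\subseteq S$ for all $i,j$. Then (3) is an equality, and Lemma 15 gives the first two assertions.

Now let $S$ be a union of $h$ polyhedra, let $x\in S$, and let $r=r_{ij}$. We claim that $x+tr\in S$ for all real $t\ge hN$. Otherwise $x+(t-kN)r\notin S$ for $k=0,\dots,h$. The progression $x+N\mathbb Z_+r$ lies in $S$ and has a point between each consecutive pair of these points, as well as a point beyond $x+tr$. Then a line section of $S$ has more than $h$ components, which is impossible.

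The claim, together with (3) for $hN$, gives

$$S=S_{hN}+\sum_{i,j}\{hN\lambda\, r_{ij}:\lambda\in H\}\in\langle H\rangle.\qquad∎$$

### 4.3 Pointwise recession

Under (R3), the set may have no nontrivial translation into itself, so the preceding argument is unavailable. We use a normal form instead. For $S\in\mathscr A$, put

$$\Gamma=\mathbb R\ \text{ if }S\in\mathscr P,\qquad\Gamma=\mathbb Z\ \text{ otherwise.}$$

**Lemma 18.** *For $S\subseteq\mathbb R^n$ in $\mathscr A$, there are integer linear forms $\ell_1,\dots,\ell_m$ and positive integers $q,T$ with the following property. Put $\Lambda=q\Gamma^n$. Write $x\approx y$ if $x-y\in\Lambda$ and, for each $j$, the numbers $\ell_j(x)$ and $\ell_j(y)$ are equal, both at least $T$, or both at most $-T$. If $x\approx y$ and $x\in S$, then $y\in S$.*

*Proof.* If $S\in\mathscr P$, scale its defining inequalities to have integer coefficients and use their left-hand sides. Take $q=1$ and $T$ larger than all right-hand sides in absolute value.

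Otherwise, separate integer and fractional parts, as in [3, Theorem 2.3]. Each $M_i$ is a finite union of translates of an integer monoid. After cutting the resulting generalized polytopes along the unit grid, $S$ becomes a finite union of sets $F+X$, with $F\subseteq[0,1)^n$ and $X\subseteq\mathbb Z^n$ a translate of a monoid.

By Presburger's quantifier elimination, each $X$ is a Boolean combination of congruences and integer inequalities $\ell(z)\le\beta$. Let the $\ell_j$ be the forms in these inequalities. Let $q$ be a common multiple of the moduli, and let $T$ exceed every $|\beta|+\|\ell\|_1$. If $x\approx y$, then $x$ and $y$ have the same fractional part, and $\lfloor x\rfloor$ and $\lfloor y\rfloor$ satisfy the same congruences and inequalities. ∎

We keep this notation from now on. A number is *saturated like* $\beta\ne0$ if it has the sign of $\beta$ and absolute value at least $T$. A vector $u$ is *$R$-separated* if each $\ell_j(u)$ is either zero or at least $R$ in absolute value.

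The next lemma splits every point into a bounded part and a part that dominates it in every form where it does not vanish.

**Lemma 19.** *There is a finite list of pairs $(\rho,R)$ of positive integers such that:*

1. *for each pair, $R\ge T+|\ell_j(p)|$ for all $j$ and all $p$ with $\|p\|\le\rho$;*
2. *every $x\in\mathbb R^n$ can be written, for some pair, as $x=p+u$ with $\|p\|\le\rho$ and with $u\in q\mathbb Z^n$ being $R$-separated.*

*Proof.* For $J\subseteq\{1,\dots,m\}$, the subspace $V_J=\bigcap_{j\in J}\ker\ell_j$ is rational, so it is spanned by the lattice $V_J\cap q\mathbb Z^n$. Hence there is an integer $c\ge1$ with the following property. For every $J$ and $\tau\ge0$, each $x$ with $|\ell_j(x)|\le\tau$ for $j\in J$ lies within distance $c(1+\tau)$ of $V_J\cap q\mathbb Z^n$.

Let $a=1+\max_j\|\ell_j\|_1$ and $T_0=0$. For $k=0,\dots,m$, define

$$
\rho_k=c(1+T_k),\qquad R_k=T+a\rho_k,\qquad T_{k+1}=R_k+a\rho_k.
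$$

The pairs $(\rho_k,R_k)$ satisfy part 1.

Given $x$, one of the $m+1$ disjoint intervals $(T_k,T_{k+1}]$ contains none of the numbers $|\ell_j(x)|$. For this $k$, let $J=\{j:|\ell_j(x)|\le T_k\}$ and choose $u\in V_J\cap q\mathbb Z^n$ with $\|x-u\|\le\rho_k$. For $j\notin J$ we have $|\ell_j(u)|>T_{k+1}-a\rho_k=R_k$. ∎

Condition (R3) enters through the following test for membership.

**Lemma 20.** *Let $S\in\mathscr A$ satisfy (R3), let $x\in S$, and let $r,r'\in D(S)\cap q\mathbb Z^n$. Suppose that $y\in x+\Lambda$ satisfies the following for every $j$:*

- *if $\ell_j(r)\ne0$, then $\ell_j(y)$ is saturated like $\ell_j(r)$;*
- *if $\ell_j(r)=0$ and $\ell_j(r')\neq0$, then $\ell_j(y)$ is saturated like $\ell_j(r')$;*
- *if $\ell_j(r)=\ell_j(r')=0$, then $\ell_j(y)=\ell_j(x)$.*

*Then $y\in S$.*

*Proof.* By (R3), $x+ar'\in S$ for arbitrarily large integers $a$. Fix one such that $\ell_j(x+ar')$ is saturated like $\ell_j(r')$ whenever $\ell_j(r')\ne0$. By (R3) again, $x+ar'+br\in S$ for arbitrarily large integers $b$. For large $b$ we have $x+ar'+br\approx y$. ∎

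**Lemma 21.** *If a nonempty $S\in\mathscr A$ satisfies (R3), then $C(S)$ is a convex polyhedral cone.*

*Proof.* Let $r,r'\in D(S)$. We first show that $kr+r'\in D(S)$ for all large integers $k$. By scaling, assume $r,r'\in q\mathbb Z^n$. Take $k$ so large that $\ell_j(kr+r')$ has the sign of $\ell_j(r)$ whenever $\ell_j(r)\ne0$. For any $x\in S$, Lemma 20 gives $x+t(kr+r')\in S$ for all large integers $t$, as required.

Now consider $\{\theta\in[0,1]:(1-\theta)r+\theta r'\in C(S)\}$. By Lemma 13(2), this is a finite union of closed intervals with rational endpoints. Let $[0,\theta_0]$ be its first component, and suppose $\theta_0<1$. Apply the first paragraph to $(1-\theta_0)r+\theta_0r'$ and $r'$. The set then contains $(k\theta_0+1)/(k+1)$ for all large $k$. These numbers decrease to $\theta_0$, a contradiction.

Since $D(S)$ is dense in the closed set $C(S)$, it follows that $C(S)$ is convex. It is therefore the cone generated by all the $r_{ij}$. ∎

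We can now prove the main lemma of this section.

**Lemma 22.** *If $S\in\mathscr A$ satisfies (R3), then $S\in\langle\mathbb Z,G,O\rangle$. If in addition $S$ is closed then $S\in\langle\mathbb Z,G\rangle$, and if $S\in\mathscr P$ then $S\in\langle G\rangle$.*

*Proof.* Assume $S\ne\emptyset$. For each pair $(\rho,R)$ from Lemma 19 and each $J\subseteq\{1,\dots,m\}$, define

$$
\begin{aligned}
E&=\{u\in\Lambda\cap C(S): u\text{ is }R\text{-separated and }\ell_j(u)\ne0\text{ for all }j\in J\},\\
F&=\{p:\|p\|\le\rho,\ p+E\subseteq S\}.
\end{aligned}
$$

Enumerate these finitely many pairs of sets as $(E_i,F_i)$. Each $F_i$ is a bounded member of $\mathscr A$, and it is closed if $S$ is closed.

*Claim.* $S=\bigcup_i(F_i+E_i)$.

*Proof of the claim.* The inclusion $\supseteq$ holds by definition. Given $x\in S$, write $x=p+u$ as in Lemma 19, with the pair $(\rho,R)$. Let $E$ and $F$ correspond to this pair and to $J=\{j:\ell_j(u)\ne0\}$.

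For every integer $t\ge1$ we have $p+tu\approx x$, so $p+tu\in S$. Therefore $u\in C(S)$, and so $u\in E$.

It remains to show that $p\in F$. Let $u'\in E$. By Lemma 21, the points of $C(S)$ at which every $\ell_j$ has the same sign as at $u'$ form a nonempty generalized polyhedron. It is invariant under positive scaling, so it contains a point $r\in q\mathbb Z^n$.

We apply Lemma 20 to $x$, the directions $r$ and $0$, and the point $y=p+u'\in x+\Lambda$. If $\ell_j(r)\ne0$, then $|\ell_j(u')|\ge R$, so $\ell_j(y)$ is saturated like $\ell_j(r)$. If $\ell_j(r)=0$, then $\ell_j(u')=0$. This forces $j\notin J$, so $\ell_j(u)=0$ and $\ell_j(y)=\ell_j(x)$. Thus $p+u'\in S$, and the claim follows.

To obtain a formulation, let $W=\bigcup_i\{e_i\}\times F_i$ and impose

$$x=p+u,\qquad(z,p)\in W,\qquad u\in\Lambda\cap C(S).$$

Within $\Lambda\cap C(S)$, the set $E_i$ is defined by finitely many conditions $\ell_j(u)\notin(\alpha,\beta)$, where the interval is $(-R,0)$, $(0,R)$ or $(-R,R)$. For each such condition, introduce a variable $w$ and the constraints

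$$
0\le w\le1-z_i,\qquad \frac{\ell_j(u)-\alpha}{\beta-\alpha}+w\in G.
$$

These impose the condition when $z_i=1$, and they can be satisfied for every $u$ when $z_i=0$. By the claim, the system describes $S$.

The cone $C(S)$ is a polyhedron by Lemma 21. The set $\Lambda$ requires $\mathbb Z$ only if $S\notin\mathscr P$. By Lemma 15, the set $W$ requires $O$ only if $S$ is not closed. ∎

*Proof of Theorem 7.* The generators have the following properties.

- $B$, $H$, $G$ and $K$ lie in $\mathscr P$. The set $\mathbb Z$ is closed but not in $\mathscr P$, and $O$ is not closed.
- $B$ and $O$ satisfy (R1), and $B$ is not convex.
- $H$ and $\mathbb Z$ satisfy (R2) but not (R1).
- $G$ satisfies (R3). It fails (R2), since $\frac12-N\in G$ and $\frac12\notin G$.
- $K$ fails (R3) at $x=(1,0)$, $r=(0,1)$.

By Lemma 14, all members of an entry satisfy its row and column conditions. Lemmata 16, 17 and 22 give the converse. The listed properties distinguish any two entries. ∎

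## 5 Completeness of the classification

To prove Theorem 8, we show that a set violating one of the conditions yields the corresponding generator. Section 5.1 handles the violations visible on a line, and Section 5.2 those that need a plane.

### 5.1 Generators obtained from line sections

Part 2 of the next lemma uses the restriction to a segment that underlies the hardness proof in [4].

**Lemma 23.** *Let $S\in\mathscr A$.*

1. *If $S$ is not closed, then $O\in\langle S\rangle$.*
2. *If $S$ is closed and not a polyhedron, then $B\in\langle S\rangle$.*
3. *If $S\in\mathscr P$ satisfies (R2) but not (R1), then $H\in\langle S\rangle$.*

*Proof.* (1) Choose a rational $x\in(\operatorname{cl}S)\setminus S$. By Lemma 13(1), $x\in\operatorname{cl}P$ for some generalized polytope $P\subseteq S$. For a rational $y\in P$, the set $\{t\in[0,1]:(1-t)x+ty\in S\}$ equals $(0,1]$. Finally, $O=(0,1]+\mathbb R_+$.

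(2) By Lemma 16, $S$ is not convex. Since it is closed, two of its points have their midpoint outside $S$. The set of such pairs is in $\mathscr A$, so we may take them rational. The section of $S$ along the segment joining them is a finite union of closed intervals with a gap $(\alpha,\beta)$, where $\alpha,\beta$ are rational. Its intersection with $[\alpha,\beta]$ is an affine copy of $B$.

(3) Choose $r\in D(S)$ and a rational $x\in S$ with $x+\mathbb R_+r\not\subseteq S$. The set $\{t\ge0:x+tr\in S\}$ is a finite union of closed intervals. It contains $0$ and is unbounded by (R2), so it has a last gap $(\alpha,\beta)$. Its intersection with $[\alpha,\infty)$ is an affine copy of $H$. ∎

For integrality we use the following result.

**Theorem 24 (Bès and Choffrut [3]).** *A set definable in $(\mathbb R,+,<,\mathbb Z)$, in particular a member of $\mathscr A$, is a finite union of generalized polyhedra if and only if its intersection with every rational line is.*

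**Lemma 25.** *If $S\in\mathscr A$ is closed and $S\notin\mathscr P$, then $\mathbb Z\in\langle S\rangle$.*

*Proof.* By Theorem 24, some line section of $S$ is not a finite union of intervals. Its two tails are periodic by Lemma 18, and at least one of them is neither empty nor a full half-line. After an affine change of variable, we obtain a closed set $V\in\langle S\rangle$ with $\emptyset\ne V\subsetneq\mathbb R_+$ such that $t\in V\iff t+1\in V$ for $t\ge0$.

The image of $V$ in $\mathbb R/\mathbb Z$ is a proper subset, consisting of finitely many disjoint closed arcs with rational endpoints. Arcs may be single points. Let $[\alpha,\beta]\subseteq\mathbb R_+$ represent a longest arc. Choose a finite rational set $A\subseteq[\alpha,\beta]$ containing $\alpha$ and $\beta$, whose consecutive points are closer than the length of the shortest gap between arcs. Put

$$V'=\{t\ge0:t+A\subseteq V\}\in\langle S\rangle.$$

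If $t\in V'$, then no gap fits between consecutive points of $t+A$. So $t+[\alpha,\beta]$ lies in one arc and, by maximality, equals it. This leaves finitely many values of $t$ modulo $1$, all rational. Hence $\mathbb Z_+\subseteq V'\subseteq\frac1d\mathbb Z_+$ for some positive integer $d$, and

$$\mathbb Z=dV'-dV'+\{0,\dots,d-1\},$$

where $dV'$ is the dilate of $V'$. The finite set on the right is in $\langle S\rangle$ by Lemmata 23(2) and 15. ∎

### 5.2 Generators obtained from planar sections

Let $I=\{(0,0)\}\cup(\{1\}\times\mathbb R_+)$. This is the unbounded fixed-charge constraint, the classical example of a set with no MILP formulation [15, 11]. The next proof shows that it is present in every failure of (R3).

**Lemma 26.** *If $S\in\mathscr A$ fails (R3), then $K\in\langle S,\Gamma\rangle$.*

*Proof.* We have $B\in\langle S,\Gamma\rangle$. This is clear if $\Gamma=\mathbb Z$, and it follows from Lemma 23(2) if $\Gamma=\mathbb R$.

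Let $x_0\in S$ and $r\in D(S)$ violate (R3). Positive integer multiples of $r$ also violate it at $x_0$. By Lemma 13(2), we may therefore assume that $r\in q\mathbb Z^n$ and that $y+\mathbb Z_+r\subseteq S$ for some rational $y$.

For any point $w$, the points $w+tr$ with $t\in\Gamma$ sufficiently large are related to one another by $\approx$. So either all of them or none of them lie in $S$. For $w=y$ all of them do, and after advancing $y$ along $r$ we have $y+tr\in S$ for every $t\ge0$ in $\Gamma$. For $w=x_0$ none of them do, since otherwise a large $N$ would satisfy (R3).

The set $\{t\in\Gamma:t\ge0,\ x_0+tr\in S\}$ is thus nonempty and bounded. It is also closed, because $S$ is closed when $\Gamma=\mathbb R$. Its maximum shows that

$$\{x\in S:x+tr\notin S\text{ for all }t>0\text{ in }\Gamma\}$$

is nonempty. This set is in $\mathscr A$, so it contains a rational point $x$. Then

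$$
I=\{(z,s):z\in B,\ \exists t\in\Gamma\text{ with }0\le s\le t\text{ and }(1-z)x+zy+tr\in S\}.
$$

Finally, $(s,s')\in K$ if and only if $(z,s)\in I$ and $(1-z,s')\in I$ for some $z$. ∎

A set satisfying (R3) but not (R2) need not be unbounded in both directions along any line. An example is $\{x\in\mathbb R_+^2:|x_1-x_2|\ge1\}$. There $G$ appears only after projecting along the missing strip, and the next proof finds such a strip in general.

**Lemma 27.** *If $S\in\mathscr A$ satisfies (R3) but not (R2), then $G\in\langle S,\Gamma\rangle$.*

*Proof.* Let $r\in D(S)$ violate (R2), and scale it so that $r\in q\mathbb Z^n$. Then $S+kr\not\subseteq S$ for every positive integer $k$. Hence the last coordinate is unbounded above on

$$Y=\{(x,k)\in S\times\mathbb Z_+:x+kr\notin S\}\in\mathscr A.$$

By (2), the set $Y$ contains a progression $(x,k)+\mathbb Z_+(w,\kappa)$ with $x$ rational, $w\in q\mathbb Z^n$ and $\kappa$ a positive integer. In particular $w\in D(S)$. Put

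$$y=x+kr,\qquad v=w+\kappa r.$$

Then $v\in D(S)\cap q\mathbb Z^n$ by Lemma 21, and $y+tv\notin S$ for all $t\in\mathbb Z_+$.

Choose a positive integer $c$ such that $\ell_j(y+tv+sr)$ is saturated like $\ell_j(v)$ whenever $\ell_j(v)\ne0$ and $t\ge c(1+|s|)$. Define

$$
U=\{s\in\Gamma:\exists t\in\Gamma\text{ with }t\ge c(1+|s|)\text{ and }y+tv+sr\in S\}\in\langle S,\Gamma\rangle.
$$

For $t\ge c$ in $\Gamma$ we have $y+tv\approx y+cv\notin S$. Thus $0\notin U$.

On the other hand, whenever $\ell_j(v)=0$ we have

$$\ell_j(y+tv+sr)=\ell_j(x)+(k+s)\ell_j(r),\qquad\ell_j(w)=-\kappa\,\ell_j(r).$$

Let $s,t\in\Gamma$ with $t\ge c(1+|s|)$, so that $y+tv+sr\in x+\Lambda$. If $s$ is sufficiently large and positive, Lemma 20 with the directions $v,r$ shows that this point lies in $S$. If $s$ is sufficiently negative, Lemma 20 with the directions $v,w$ does the same. So $U$ contains every $s\in\Gamma$ of large absolute value.

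Let $U'=U$ if $\Gamma=\mathbb R$, and $U'=U+[-\frac12,\frac12]$ if $\Gamma=\mathbb Z$. In both cases $U'$ is closed, in the first by Lemma 14. Its complement $V$ is a nonempty finite union of bounded open intervals with rational endpoints.

Put $\alpha=\inf V$ and $\beta=\sup V$. Choose a rational $\delta>0$ such that $V$ contains $(\alpha,\alpha+2\delta)$ and $(\beta-2\delta,\beta)$, and an integer $h\ge(\beta-\alpha)/\delta$. The translates of these two intervals by $0,\delta,\dots,h\delta$ cover $(\alpha,\beta+h\delta)$. Therefore

$$\bigcap_{i=0}^h(U'+i\delta)=\mathbb R\setminus(\alpha,\beta+h\delta),$$

which is an affine copy of $G$. ∎

### 5.3 The classification

We first show that some hypothesis on $\mathscr F$ is needed.

**Lemma 28.** *The paradigms $\langle\mathbb R^k\setminus\{0\}\rangle$, for $k\ge1$, form a strictly increasing chain.*

*Proof.* The set $\mathbb R^k\setminus\{0\}$ is a linear preimage of $\mathbb R^{k+1}\setminus\{0\}$, which gives the inclusions. Suppose that

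$$\mathbb R^{k+1}\setminus\{0\}=L\Big(Q\setminus\bigcup_iV_i\Big),$$

where $Q$ is a polyhedron and the $V_i$ are finitely many subspaces of codimension at most $k$. Then $L$ maps $Q$, and hence its relative interior, onto $\mathbb R^{k+1}$. It follows that $Q\cap\ker L$ has affine hull $\operatorname{aff}(Q)\cap\ker L$.

The convex set $Q\cap\ker L$ is covered by the $V_i$, so it lies in one of them. For this $i$, the affine space $V_i\cap\operatorname{aff}(Q)$ contains a fiber of $L|_{\operatorname{aff}(Q)}$ and is therefore a union of fibers. Its image has codimension at most $k$, so it contains a nonzero point. Every preimage of this point in $Q$ lies in $V_i$, a contradiction. ∎

*Proof of Theorem 8.* Suppose first that $\mathscr F\subseteq\mathscr P$, so that $\Gamma=\mathbb R$ for every member. Take the leftmost column of Table 1 whose condition holds throughout $\mathscr F$. By Theorem 7, $\mathscr F$ is contained in the bottom entry of that column. Unless it is the first column, some member violates the preceding condition. Lemma 23(2), 23(3), 27 or 26 then puts $B$, $H$, $G$ or $K$, respectively, in $\mathscr F$. So $\mathscr F$ equals the entry.

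Now suppose that $\mathscr F\not\subseteq\mathscr P$. Then $\mathbb Z\in\mathscr F$, by hypothesis or by Lemma 25. Take the middle row if all members are closed, and the top row otherwise. Among the last three columns, take the leftmost whose condition holds throughout $\mathscr F$. By Theorem 7, this entry contains $\mathscr F$. By Lemmata 23(1), 26 and 27, its generators belong to $\mathscr F$.

The paradigms in Lemma 28 contain non-closed sets. They consist of finite unions of generalized polyhedra, so they do not contain $\mathbb Z$. ∎

*Proof of Corollary 9.* (1) By Lemma 14 and Theorem 8, $\langle S\rangle$ is an entry in one of the lower two rows. Such an entry is contained in $\langle\mathbb Z\rangle$ exactly when it omits $G$. It is contained in $\langle K\rangle$ exactly when it omits $\mathbb Z$.

(2) Paradigms are closed under taking sections. Conversely, suppose that $S$ is not in a given entry. If it violates the row condition, then so does a line section, by the proof of Lemma 23(1) or by Theorem 24.

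Otherwise $S$ violates the column condition. The formulations in Lemmata 26 and 27 use $S$ only through one planar section $S'$. If $S$ fails (R3), then $K\in\langle S',\mathbb Z\rangle$, so $S'$ fails (R3) by Lemma 14. If $S$ satisfies (R3) but not (R2), then $S'$ fails (R2) in the same way. In the remaining case, $S\in\mathscr P$ satisfies (R2) and the entry is $\langle\,\rangle$ or $\langle B\rangle$. The proof of Lemma 23 then gives a line section outside the entry.

A line section outside the entry yields a planar one on multiplying by $\mathbb R$.

(3) An MIBL representation gives a first-order definition of $S$ in $(\mathbb R,+,<,\mathbb Z)$, whose theory is decidable [17]. So we can test whether $S$ is closed and whether a proposed formulation is correct.

The desired entry is $\langle S\rangle$ if $S$ is closed and $\langle S,\mathbb Z\rangle$ otherwise. Search all entries in parallel for a formulation of $S$ over the generators of the entry, together with formulations of those generators over $S$ (and $\mathbb Z$, in the second case). By Theorem 8, the search terminates. ∎

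*Proof of Corollary 10.* Let $\mathscr I$ be such a family. By Lemma 14 and Theorem 8, $\langle\mathscr I\rangle$ is an entry of the middle row.

Every member $S\subseteq\mathbb Z^n$ of $\langle\mathscr I\rangle$ already belongs to $\mathscr I$. To see this, take a formulation and add variables for the coordinates of $S$. These variables are integer at every solution, and so are all variables occurring in constraints from $\mathscr I$. The remaining variables occur only in linear constraints and can be removed by Fourier–Motzkin elimination.

Thus $\mathscr I$ is determined by $\langle\mathscr I\rangle$, which leaves at most three possibilities. The three listed families are distinct, because $\mathbb Z\setminus\{0\}$ satisfies (R3) but not (R2), and $K\cap\mathbb Z^2$ fails (R3). ∎

## 6 Convex hulls, proximity and size

*Proof of Theorem 11.* Suppose that statement 1 fails. If $\mathscr F$ has a non-closed member, then $O\in\mathscr F$ by Lemma 23, which violates statements 2 and 3. Otherwise Theorem 8 gives $K\in\mathscr F$, and hence $I\in\mathscr F$. The convex hull of $I$ is not closed. Its fibers over $0$ and $1$ are a point and a half-line, which violates statement 3.

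Now let $S\in\langle\mathbb Z,G\rangle$ be nonempty. It is closed and satisfies (R3). For $x\in S$ and $r\in D(S)$, condition (R3) gives $x+\mathbb R_+r\subseteq\operatorname{conv}S$. Consequently

$$\operatorname{conv}S=\operatorname{conv}\Big(\bigcup_iP_i\Big)+\operatorname{cone}\{r_{ij}\}_{i,j},$$

which is a polyhedron.

For statement 3, consider

$$
Y=\{(x,y,x',d):(x,y)\in S,\ S_{x'}\ne\emptyset,\ \|y-y'\|\ge d\text{ for all }y'\in S_{x'}\}\in\mathscr A.
$$

If no constant $c$ works, then $d/(1+\|x-x'\|)$ is unbounded above on $Y$. So $(0,1)\in D(L(Y))$ for the map $L(x,y,x',d)=(x-x',d)$. By Lemma 13, $Y$ contains a progression

$$(x,y,x',d)+N\mathbb Z_+(\xi,\eta,\xi,1)$$

with $\xi,\eta$ rational. In particular $(\xi,\eta)\in D(S)$.

Choose $y'\in S_{x'}$. By (R3), $(x'+k\xi,\,y'+k\eta)\in S$ for arbitrarily large multiples $k$ of $N$. For these $k$, the definition of $Y$ gives $\|y-y'\|\ge d+k$, a contradiction. ∎

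*Proof of Theorem 12.* Clearly $\sigma_{\mathbb Z,K}(S)\le\sigma_{\mathbb Z}(S)$. The mixed-integer points of a polyhedron, if there are any, have its recession cone as their asymptotic cone. By Lemma 13(3), homogenizing a MILP formulation of $S$ and dropping integrality therefore gives a linear formulation of $C(S)$. Hence $\sigma(C(S))\le\sigma_{\mathbb Z}(S)$.

For the upper bound, take a smallest linear formulation $C(S)=L(Q)$, with $Q\subseteq\mathbb R^d$. Replacing $Q$ by its recession cone, we may assume it is a cone. The monoid $Q\cap\mathbb Z^d$ is finitely generated, and $L$ maps its generators into $D(S)$. By (R2), there is an $N$ such that

$$M=N\cdot L(Q\cap\mathbb Z^d)\quad\text{satisfies}\quad S+M\subseteq S.$$

The monoid $M$ has a MILP formulation of size at most $2\sigma(C(S))$. Each $r_{ij}$ is the image of a rational point of $Q$, so there is a positive integer $N'$ with $N'r_{ij}\in M$ for all $i,j$. By (3), $S=S_{N'}+M$.

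Next take a smallest formulation $S=L'(X)$ over $\mathbb Z,K$, with solution set $X$. Write $X=\bigcup_i(P_i'+M_i')$ as in (2). Each $L'(M_i')$ lies in a lattice, so only finitely many of its elements are needed to cover the bounded set $S_{N'}$. Choosing a preimage for each of them, we find an integer $\mu$ such that

$$S_{N'}\subseteq L'(X_\mu)\subseteq S,\qquad\text{where }X_\mu=\{y\in X:\|y\|\le\mu\}.$$

Thus $S=L'(X_\mu)+M$. In $X_\mu$, each constraint $(s,s')\in K$ can be replaced by $0\le s\le\mu z$ and $0\le s'\le\mu(1-z)$ with $z$ binary. This gives a MILP formulation of $S$ of size $O(\sigma_{\mathbb Z,K}(S)+\sigma(C(S)))$.

For the last assertion, let $S=\operatorname{cone}\{bb^\top:b\in\{0,1\}^n\}$. By Carathéodory's theorem, its elements are the sums of $n^2$ matrices $Y=\lambda bb^\top$ with $\lambda\ge0$. For each summand, make $b$ binary using $K$, and express $\beta_{ij}=b_ib_j$ by the usual linear inequalities. Then impose

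$$(Y_{ij},1-\beta_{ij})\in K,\qquad(\lambda-Y_{ij},\beta_{ij})\in K.$$

This is a formulation over $K$ of size $O(n^4)$.

Intersect $S$ with the equations $Y_{nn}=1$ and $Y_{in}=Y_{ii}$ for all $i$, and delete the last row and column. The result is the correlation polytope $\operatorname{conv}\{bb^\top:b\in\{0,1\}^{n-1}\}$. Fiorini et al. [9] proved that every linear extended formulation of this polytope has $2^{\Omega(n)}$ inequalities. Since $C(S)=S$, we get $\sigma_{\mathbb Z}(S)\ge\sigma(S)\ge2^{\Omega(n)}$. ∎

## 7 Conclusion

Any collection of closed MIBL-representable constraints has one of eight modeling powers. Which one is decided by a recession condition and by whether the constraints are finite unions of polyhedra. This accounts for the coincidences in [2]: continuous bilevel, complementarity and polyhedral reverse convex constraints all describe members of $\mathscr P$ and all can violate (R3), so they must generate the same family. Between MILP and bilevel programming with upper-level integers there is one intermediate step, and it retains both polyhedral convex hulls and proximity.

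Several questions remain. The algorithm in Corollary 9 is an exhaustive search, and we have not determined the complexity of recognizing MILP-representability. We know no analogue of Theorem 12 for $\langle\mathbb Z,G\rangle$. Finally, the paradigms that contain non-closed sets but not $\mathbb Z$ remain unclassified, and we do not know whether there are countably many.
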